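# A Min-Cut Formula for the Stability of Loss-Sensitive Adversarial Learning with Lipschitz Loss Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-Sensitive Adversarial Learning (LSAL) is justified by a consistency theorem for exact fixed points with an unrestricted loss. Its loss network, however, compresses the sample and the latent vector separately before comparing them. We determine how much of the theorem survives at approximate fixed points. For distributions on cubes and any fixed feed-forward wiring of arbitrary Lipschitz gates with a common Lipschitz bound, an equilibrium gap $\varepsilon$ forces the real and generated joint distributions to be within Wasserstein distance $O(\varepsilon^{1/\gamma})$. The exponent $\gamma$ is given by a minimum-cut formula. For every wiring we construct examples attaining this bound up to a constant, or up to a logarithm in an explicit borderline case. For two towers that map $d$ data coordinates and $k$ latent coordinates to $n,m\ge2$ features,
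$$\gamma=\min\big\{\max(1,d/n,k/m),\ 1+\tfrac12\min(d,k)\big\}.$$
With two towers and a $K$-Lipschitz generator, the distance is $O(K\varepsilon)$. The factor $K$ is necessary when $d=k\ge6$ and $n+m<k$.

**Keywords:** Regularized GAN, Manifold margin, Lipschitz superpositions, Wasserstein distance, Lower bounds.

## 1 Introduction

Bidirectional adversarial models train a generator $G$ and a pullback mapping $Q$ against a network that compares real pairs $(x,Q(x))$ with generated pairs $(G(z),z)$. In the LSAL model of Edraki and Qi [6], this network is a loss $L(x,z)$. It must separate the two kinds of pairs by an ambient margin plus a manifold margin. Under a Lipschitz assumption on two Radon–Nikodym derivatives, they prove that the two joint distributions agree at a fixed point of the game. It follows that $G$ and $Q$ invert each other.

Their proof lets the loss be any function of the pair. The network they train has the special form
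$$L(x,z)=h(\phi(x),\psi(z)),\qquad \phi(x)\in\mathbb R^n,\quad \psi(z)\in\mathbb R^m. \tag{1}$$
Training also stops short of an exact fixed point. We ask how far $(G,Q)$ can be from an exact solution when the loss has the form (1) and the players can gain at most $\varepsilon$ in total by deviating.

Let $x\in[0,1]^d$ and $z\in[0,1]^k$. Let the towers $\phi,\psi$ and the head $h$ range over all functions with a fixed Lipschitz bound. For $n,m\ge3$, the worst-case distance has exact order $\varepsilon^{1/\gamma}$, where
$$\gamma=\min\Big\{\max\Big(1,\frac dn,\frac km\Big),\ 1+\frac{\min(d,k)}2\Big\}. \tag{2}$$
For $n,m\ge2$ the same holds up to a logarithm. Thus $\gamma$ is the larger compression ratio of the two towers, capped at a value that scalar towers already achieve. For instance, if $d\ge k$, widening the data tower does not improve the exponent until $n>2d/(k+2)$.

Formula (2) is a special case of Theorem 1, which gives the exponent of every fixed feed-forward architecture. The mechanism is as follows. To detect a discrepancy at scale $\delta$, a network may pack several coordinates into one wire at a finer precision $\delta^t$. Its Lipschitz bound then limits the response to $\delta^t$. Information that still does not fit can be probed with random signs, at a square-root cost. A minimum cut measures how much information fits, and we show that no other strategy has a better exponent.

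The examples in Theorem 1 use irregular maps. Theorem 2 treats two towers with a $K$-Lipschitz generator. The distance is then $O(K\varepsilon)$. If $d=k\ge6$ and $n+m<k$, the factor $K$ is needed even for mutually inverse $K$-Lipschitz maps that satisfy the assumption of [6] with constant one.

## 2 Related work

Joint matching was introduced in [3,5], and LSAL [6] combines it with the margins of LS-GAN [16]. Arora et al. [1] show that encoder–decoder objectives can be fooled when the discriminator has a bounded number of parameters. Our lower bounds place no limit on the number of parameters inside a gate. They come from the wiring and the Lipschitz bound alone.

The closest quantitative results compare transport distances on a ball of $\mathbb R^p$ with distances computed from linear projections. Zhang et al. [18] obtain the exponent $2/(p+3)$, up to logarithms, for a single rectified neuron. Bobkov and Götze [2] obtain $2/(p+2)$ for the max-sliced distance, and Niles-Weed and Shkrob [13] prove that this is optimal. Zighem [19] determines the exponents for other transport orders and other averages over directions. In our setting the features are nonlinear and the graph is arbitrary, which changes the answer. On $\mathbb R^{d+k}$ with $\max(d,k)\ge2$, two scalar towers have exponent $2/(\min(d,k)+2)$, against $2/(d+k+2)$ for max-slicing. We know of no earlier determination of the exponent for (1) or for general graphs.

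Several of our tools are classical. Packing variables into the digits of one number is the idea behind Kolmogorov's superposition theorem [9], and entropy obstructions to superpositions go back to Vitushkin [17]. We use the entropy count of [10], Dudley's chaining [4], and random signs in the manner of Littlewood [11]. Lemma 1 is an approximate version of the argument in [6]. Lemma 2 uses the standard approximation of couplings by maps; compare [15].

## 3 The Formulation

### 3.1 Loss Functions and Margins

Let $P_X$ and $P_Z$ be probability measures on $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^k$, and put $p=d+k$. For Borel maps $G:\mathcal Z\to\mathcal X$ and $Q:\mathcal X\to\mathcal Z$, let $P_{QX}$ and $P_{GZ}$ be the laws of $(x,Q(x))$ and $(G(z),z)$. For fixed $\mu,\nu>0$, the margin is
$$\Delta(x,z)=\mu\|x-G(z)\|_1+\nu\|Q(x)-z\|_1 .$$
We measure the error of a pair by
$$W(G,Q)=\inf_\pi\mathbb E_\pi\,\Delta(x,z),$$
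where $\pi$ runs over couplings of $P_X$ and $P_Z$. This is the Wasserstein distance between $P_{QX}$ and $P_{GZ}$ for the weighted $\ell_1$ metric. Lipschitz constants below refer to the supremum norm. By Kantorovich duality, $W$ is comparable to the supremum of $\int f\,d(P_{GZ}-P_{QX})$ over 1-Lipschitz $f$.

An *architecture* $\mathcal A$ is a finite directed acyclic graph whose sources are the $p$ coordinates of $(x,z)$, called *inputs*. The other vertices are *gates*. One gate is the output, and every vertex has a directed path to it. Each gate applies a real-valued function to the values of its in-neighbours. Let $\mathcal F$ be the set of outputs obtained when all gates are 1-Lipschitz. The admissible losses are $\Lambda\mathcal F$, for a fixed $\Lambda>0$.

The class $\mathcal F$ consists of 1-Lipschitz functions and is closed under multiplication by scalars in $[-1,1]$. For a signed measure $\sigma$ of total mass zero, put
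$$\|\sigma\|_{\mathcal A}=\sup_{f\in\mathcal F}\int f\,d\sigma .$$

Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\mathcal A,\mu,\nu,\Lambda$. We use two facts freely. First, a real Lipschitz function on a subset extends with the same constant [12]. Second, a network with $O(1)$-Lipschitz gates computes an $O(1)$ multiple of an element of $\mathcal F$. Indeed, if all gates are $M$-Lipschitz with $M\ge1$, divide the value of each gate by $M^r$, where $r$ is the length of the longest path to it.

### 3.2 Learning Objectives

As in [6], the measurable cost $C$ satisfies $C[a]\ge a$, with equality for $a\ge0$. For independent $x\sim P_X$ and $z\sim P_Z$, define
$$\mathcal S=\mathbb E\,C\big[\Delta(x,z)+L(x,Q(x))-L(G(z),z)\big],\quad \mathcal T=\mathbb E\,L(G(z),z),\quad \mathcal R=\mathbb E\,L(x,Q(x)).$$
The loss minimizes $\mathcal S$ over $\Lambda\mathcal F$. The generator minimizes $\mathcal T$ and the pullback mapping maximizes $\mathcal R$, both over Borel maps. Let $r_L,r_G,r_Q$ be the suprema of the improvements available to the three players by deviating alone. We set
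$$\operatorname{Gap}(L,G,Q)=r_L+r_G+r_Q .$$

### 3.3 The Cut Exponent

A *cut* for a gate $v$ is a set $S$ of vertices, not containing $v$, that meets every directed path from an input to $v$. For $t\ge1$, define
$$\kappa_v(t)=\min_S\big(\#\{\text{inputs in }S\}+t\cdot\#\{\text{gates in }S\}\big),$$
$$\gamma_v(t)=t+\frac{p-\kappa_v(t)}2,\qquad \gamma=\min_v\ \min_{t\ge1}\gamma_v(t). \tag{3}$$
We have $1\le\kappa_v\le p$, so $\gamma\ge1$. Each $\gamma_v$ is convex and piecewise linear, has coefficients in $\frac12\mathbb Z$, and tends to infinity. The minimum is therefore attained at a rational $t$.

Put $\beta=1$ if some $\gamma_v$ equals $\gamma$ on an interval of positive length, and $\beta=0$ otherwise.

## 4 Theoretical Justification

We first reduce the game to the norm $\|\cdot\|_{\mathcal A}$. We then construct networks that detect any discrepancy, and discrepancies that every network detects poorly. Theorem 1 combines the two constructions.

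### 4.1 Auxiliary Quantities and their Properties

**Lemma 1.** *Let $\sigma=P_{GZ}-P_{QX}$ and $\lambda=\min(\Lambda,\mu,\nu)$. For every $L\in\Lambda\mathcal F$,*
$$\operatorname{Gap}(L,G,Q)\ge\lambda\|\sigma\|_{\mathcal A},\qquad \operatorname{Gap}(0,G,Q)\le\Lambda\|\sigma\|_{\mathcal A}.$$

*Proof.* Compare $G$ and $Q$ with constant maps, and average the constants over $P_X$ and $P_Z$ respectively. This gives
$$\mathcal T-r_G\le\mathbb E\,L(x,z)\le\mathcal R+r_Q .$$
Since $C[a]\ge a$, we obtain $\mathcal S(L)\ge\mathbb E\Delta-r_G-r_Q$.

For $f\in\mathcal F$, the loss $\lambda f$ is admissible and makes the argument of $C$ nonnegative. Hence $\mathcal S(\lambda f)=\mathbb E\Delta-\lambda\int f\,d\sigma$. The first inequality follows from $r_L\ge\mathcal S(L)-\mathcal S(\lambda f)$.

At $L=0$ we have $r_G=r_Q=0$ and $\mathcal S=\mathbb E\Delta$. Every admissible loss has $\mathcal S\ge\mathbb E\Delta-\Lambda\|\sigma\|_{\mathcal A}$, which gives the second inequality. ∎

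Call $(G^*,Q^*)$ an *exact pair* if the two maps are almost everywhere inverse to each other and $G^*$ pushes $P_Z$ to $P_X$. The next lemma identifies $W$ with the distance to the set of exact pairs.

**Lemma 2.** *Let $P_X$ and $P_Z$ be atomless. Given a coupling $\pi$ and finite Borel partitions $(A_a)$ of $\mathcal X$ and $(B_b)$ of $\mathcal Z$, there is an exact pair whose joint law gives every $A_a\times B_b$ the same mass as $\pi$. Moreover,*
$$W(G,Q)=\inf_{(G^*,Q^*)\text{ exact}}\ \mu\,\mathbb E\|G(z)-G^*(z)\|_1+\nu\,\mathbb E\|Q(x)-Q^*(x)\|_1 . \tag{4}$$

*Proof.* Split each $A_a$ into sets $A_{ab}$, and each $B_b$ into sets $B_{ab}$, with
$$P_X(A_{ab})=P_Z(B_{ab})=\pi(A_a\times B_b).$$
Atomless standard Borel measure spaces of equal finite mass are isomorphic modulo null sets [8, Theorem 17.41]. Matching $A_{ab}$ with $B_{ab}$ gives the required pair.

The expression in (4) is the mean of $\Delta$ under the joint law of $(G^*,Q^*)$, so it is at least $W$. Conversely, given $\pi$ and $\eta>0$, choose partitions so that $\Delta$ oscillates by at most $\eta$ on every $A_a\times B_b$. The resulting exact pair has value at most $\mathbb E_\pi\Delta+\eta$. ∎

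### 4.2 Networks that Detect a Discrepancy

**Lemma 3.** *Let $v$ be a gate and let $t\ge1$ be rational. There are positive integers $T,B$ with $T/B=t$, and families $\Pi_1,\dots,\Pi_T$ of directed paths from inputs to $v$, such that:*

- *paths in the same family share no vertex except $v$;*
- *each input starts at most $B$ paths in total;*
- *the total number of paths is $B\kappa_v(t)$.*

*Proof.* Discard the vertices with no path to $v$. Give each input capacity $1/t$, and each gate other than $v$ capacity one. By the max-flow min-cut theorem [7], there is a rational flow into $v$ of value $\kappa_v(t)/t$.

This flow is also feasible when all vertex capacities equal one. That flow polytope has integral extreme points, and each is a family of paths disjoint except at $v$. Write our flow as a rational convex combination of such families. Choose a common denominator $T$ for which $B=T/t$ is an integer, and list each family with its multiplicity. ∎

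For $\delta=2^{-\ell}$ with $\ell\ge0$, and $j\in\{0,\dots,2^\ell\}^p$, define the hat function
$$b_j(u)=\prod_{i=1}^p\big(1-|u_i/\delta-j_i|\big)_+ .$$

**Lemma 4.** *Every signed measure $\sigma$ of total mass zero on $[0,1]^p$ satisfies*
$$\sum_j\Big|\int b_j\,d\sigma\Big|\lesssim\delta^{-\gamma}\|\sigma\|_{\mathcal A}.$$

*Proof.* Fix $v$ and a rational $t$ attaining (3), and apply Lemma 3. The integers $T$ and $B$ do not depend on $\delta$. Let $q$ be the least positive even integer with $q^B>2^\ell$. Then $1\le\delta q^B\le3^B$.

**Step 1: Reading digits.** Write each integer $c\in\{0,\dots,2^\ell\}$ in base $q$ with digits $c[1],\dots,c[B]$, the most significant first. Put two integers in the same class if they are congruent modulo 3 and, in every position, their digits lie in the same half of $\{0,\dots,q-1\}$. There are at most $3\cdot2^B$ classes. It therefore suffices to bound the sum over a product $J=J_1\times\dots\times J_p$ of classes.

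Let $I_c=[(c-1)\delta,(c+1)\delta]$. Suppose $c\ne c'$ lie in one class and first differ in position $r_0$, by an amount $a\ge1$. Later digits differ by at most $q/2-1$, so $|c-c'|\ge aq^{B-r_0}/2$. Since $|c-c'|\ge3$, the intervals $I_c$ and $I_{c'}$ are at distance at least $|c-c'|\delta/3\ge aq^{-r_0}/6$. Consequently
$$q^{-r}\big|c[r]-c'[r]\big|\le6|u-u'|\qquad(u\in I_c,\ u'\in I_{c'},\ 1\le r\le B). \tag{5}$$

**Step 2: Encoding a message on one wire.** A *message* consists of digits $w\in\{0,\dots,q-1\}^T$ and a payload $y\in[-1,1]$. Give messages the metric
$$\rho\big((w,y),(w',y')\big)=\max\Big\{\max_s q^{-s}|w_s-w_s'|,\ q^{-T}|y-y'|\Big\}.$$
Encode them by
$$\operatorname{enc}(w,y)=\sum_{s=1}^Tw_s(4q)^{-s}+\alpha y,\qquad \alpha=\tfrac18(4q)^{-T}.$$
We claim that
$$\tfrac18\,4^{-T}\rho\le|\operatorname{enc}(w,y)-\operatorname{enc}(w',y')|\le\rho . \tag{6}$$
The upper bound and the case $w=w'$ are immediate. Suppose the digits first differ in position $s$, by $a\ge1$. Then $\rho\le2aq^{-s}$. The later digits and the payload each contribute at most $(4q)^{-s}/4$, so the encodings differ by at least $a(4q)^{-s}/2$. This proves (6), with constants independent of $q$.

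**Step 3: Building the network.** Choose arbitrary signs $\xi_i(c)$ for $c\in J_i$. Let $s_1<s_2<\cdots$ index the families in which input $i$ starts a path. There are at most $B$ of them. For $u_i\in I_c$ with $c\in J_i$, give this input the digits $w_{s_r}=c[r]$, and set its other digits to zero.

Since $s_r\ge r$, inequality (5) shows that $\operatorname{enc}(w,0)$ is an $O(1)$-Lipschitz function of $u_i$ on $U_i=\bigcup_{c\in J_i}I_c$. Extend it to a function $\bar e_i$ on $\mathbb R$, independently of the signs, and set
$$e_i(u_i)=\bar e_i(u_i)+\alpha\sum_{c\in J_i}\xi_i(c)\big(1-|u_i/\delta-c|\big)_+ .$$
This function is $O(1)$-Lipschitz because $\alpha\le\delta$. On $U_i$ it encodes a message whose payload is the displayed sum. Outside $U_i$ it does not depend on the signs.

Choose one outgoing edge at every vertex except the output. These edges form a spanning tree directed towards the output. Let the gates act on messages as follows.

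- A gate $g\ne v$ copies its $s$-th digit from its predecessor on the path of $\Pi_s$ through $g$. If there is no such path, this digit is zero. Its payload is the product of the payloads of its children in the tree, an empty product being one.
- The gate $v$ reads the $s$-th digit of its predecessor on every path of every $\Pi_s$, obtaining a list $\zeta$. Its own digits are zero. Its payload is $\tau(\zeta)$ times the product of its children's payloads, where $\tau$ is an arbitrary sign function.

These operations are $O(1)$-Lipschitz for $\rho$. To check the factor $\tau$, note that changing $\zeta$ moves an argument by at least $q^{-T}$, while the result moves by at most $2q^{-T}$.

By (6) and Lipschitz extension, the operations are implemented by $O(1)$-Lipschitz real gates. Absorb each $e_i$ into the gates that read input $i$. The resulting output $f_\xi$ is an $O(1)$ multiple of an element of $\mathcal F$.

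For $u\in\prod_iI_{j_i}$ with $j\in J$, the list $\zeta=\zeta(j)$ consists of the digits of $j$ in $B\kappa_v(t)$ fixed, distinct positions, out of $Bp$ in all. The output gate has zero digits, so
$$f_\xi(u)=\alpha\,\tau(\zeta(j))\,b_j(u)\prod_i\xi_i(j_i).$$

Now replace each $\xi_i$ by $\theta_i\xi_i$, with $\theta$ uniform on $\{-1,1\}^p$. If $u_i\notin U_i$, the output at $u$ does not depend on $\theta_i$. Hence, on the whole cube,
$$\mathbb E_\theta\big[\theta_1\cdots\theta_p\,f_{\theta\xi}\big]=\alpha\sum_{j\in J}\tau(\zeta(j))\,b_j\prod_i\xi_i(j_i). \tag{7}$$

**Step 4: Choosing the signs.** Put
$$M_j=\int b_j\,d\sigma,\qquad Y_\zeta=\sum_{j\in J:\ \zeta(j)=\zeta}M_j\prod_i\xi_i(j_i).$$
For fixed $\xi$, let $\tau(\zeta)$ be the sign of $Y_\zeta$ and integrate (7). This gives
$$\sum_\zeta|Y_\zeta|\lesssim q^T\|\sigma\|_{\mathcal A}.$$

Now take the $\xi_i(c)$ independent and uniform. Bonami's lemma states that a polynomial $Y$ of degree at most $p$ in such signs satisfies $\mathbb EY^4\le9^p(\mathbb EY^2)^2$ [14, Chapter 9]. Hölder's inequality then gives $\mathbb E|Y|\ge3^{-p}(\mathbb EY^2)^{1/2}$.

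Each $Y_\zeta$ has at most $q^{B(p-\kappa_v(t))}$ terms, and its monomials are orthonormal. By Cauchy–Schwarz,
$$\sum_{j\in J}|M_j|\le3^pq^{B(p-\kappa_v(t))/2}\sum_\zeta\mathbb E|Y_\zeta|\lesssim q^{B\gamma}\|\sigma\|_{\mathcal A}\lesssim\delta^{-\gamma}\|\sigma\|_{\mathcal A}.\qquad∎$$

### 4.3 Discrepancies that Networks Miss

Let $2\le e\le p$ and $\delta=2^{-\ell}$ with $\ell\ge1$. Divide $[0,1]^e$ into cells of side $\delta$, and each cell into subcubes of side $\delta/2$. Given one sign $\xi_c$ for each cell $c$, define
$$\chi(u)=(-1)^{\lfloor2u_1/\delta\rfloor+\lfloor2u_e/\delta\rfloor},\qquad \chi_\xi(u)=\xi_c\,\chi(u)\quad(u\in c).$$
The function $\chi_\xi$ integrates to zero in $u_1$ alone, and in $u_e$ alone.

Let $\omega(u)$ be the distance from $u$ to the boundary of its subcube. Then $\omega\chi_\xi$ is 1-Lipschitz and has mean zero. Also $\int\omega\gtrsim\delta$ and $\int\omega^2\gtrsim\delta^2$. For $y\in[0,\delta/2)^e$, define the shifted grid
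$$\Gamma_y=y+\tfrac\delta2\{0,\dots,2/\delta-1\}^e .$$

**Lemma 5.** *Let $\Phi:[0,1]^e\to[0,1]^p$ be 1-Lipschitz. Suppose that for all $y$, all choices of 1-Lipschitz gates and all integers $r\ge0$, the argument vectors received by each gate $v$ on $\Phi(\Gamma_y)$ can be covered by $O(n_v(r))$ sets of diameter at most $2^{-r}$. Let $\varpi$ be either $1$ or $\omega/\delta$, and let $R\in\{\ell,\ell+1,\dots,\infty\}$. Then some choice of signs satisfies*
$$\sup_{f\in\mathcal F}\int(f\circ\Phi)\,\varpi\chi_\xi\,du\ \lesssim\ 2^{-R}+\sum_v\sum_{r=0}^R\delta^{e/2}\,2^{-\max(r,\ell)}\sqrt{n_v(r)} . \tag{8}$$

*Proof.* **Step 1: Passing to a grid.** Let $A_c(f)$ be the average of $\chi\cdot(f\circ\Phi)$ over $\Gamma_y\cap c$, and put
$$Y_y(f)=\delta^e\sum_c\xi_cA_c(f).$$
The integral in (8) is the average over $y$ of $\varpi(y)Y_y(f)$, and $0\le\varpi\le1$. It therefore suffices to bound $\mathbb E_\xi\sup_fY_y(f)$ for each fixed $y$, with independent uniform signs.

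Since $\chi$ sums to zero on $\Gamma_y\cap c$, we have $|A_c(f)|\le\delta$, and adding a constant to $f$ has no effect. By translating the arguments and values of the gates, we may assume that every gate vanishes at the origin. All values then lie in $[-1,1]$.

**Step 2: Counting networks.** Fix the gates preceding $v$, and let $V$ be the set of its argument vectors. Choose $2^{-r}$-nets $V_r\subset V$ of size $O(n_v(r))$. For a candidate gate $g$, record $\lfloor2^rg(w)\rfloor$ for all $w\in V_r$ and $r\le i$.

Given the records at level $r-1$, each entry at level $r$ has at most seven possible values. At level zero there are at most three. Two gates with equal records differ by at most $3\cdot2^{-i}$ on $V$. Keep one 1-Lipschitz representative of each record.

Replace the gates by representatives in topological order, always defining $V$ from the representatives already chosen. Each replacement adds at most $3\cdot2^{-i}$ to the error. We obtain a set $\mathcal F_i\subset\mathcal F$ that approximates every normalized network within $O(2^{-i})$ on $\Phi(\Gamma_y)$, with
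$$\log|\mathcal F_i|\lesssim H_i:=\sum_v\sum_{r\le i}n_v(r).$$

**Step 3: Chaining.** For $N$ vectors $(A_c)$ with entries bounded by $b$ in absolute value, the subgaussian maximal inequality gives
$$\mathbb E\max\ \delta^e\sum_c\xi_cA_c\le b\,\delta^{e/2}\sqrt{2\log N}.$$
Let $f_i\in\mathcal F_i$ approximate $f$. For finite $R$, write
$$f=f_\ell+\sum_{\ell<i\le R}(f_i-f_{i-1})+(f-f_R).$$
For the first term take $b=\delta$. For the $i$-th increment take $b=O(2^{-i})$ and $N\le|\mathcal F_i||\mathcal F_{i-1}|$. Thus
$$\mathbb E\sup_fY_y(f)\lesssim2^{-R}+\delta^{e/2}\sum_{i=\ell}^R2^{-i}\sqrt{H_i}.$$
Use $\sqrt{H_i}\le\sum_v\sum_{r\le i}\sqrt{n_v(r)}$ and sum over $i$ first. The case $R=\infty$ follows by taking the limit in this bound. ∎

### 4.4 Main Result on Stability

Assumption 1 of [6] asks that the densities $f_{QX}$ and $f_{GZ}$ of $P_{QX}$ and $P_{GZ}$ with respect to their sum be Lipschitz on its support. Our upper bound does not need it, and our lower bound persists under it.

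**Theorem 1.** *Let $\mathcal A$ be any architecture, with $\gamma$ and $\beta$ as in Section 3.3.*

*(a) Any probability measures $P,P'$ on $[0,1]^p$ have Wasserstein distance $W_1(P,P')\lesssim\|P-P'\|_{\mathcal A}^{1/\gamma}$. In particular, for all $P_X,P_Z$, all Borel $G,Q$ and all $L\in\Lambda\mathcal F$,*
$$W(G,Q)\lesssim\operatorname{Gap}(L,G,Q)^{1/\gamma}.$$

*(b) Let $P_X$ and $P_Z$ be uniform. For every sufficiently small $\varepsilon>0$ there are maps $G$ and $Q$, each a measure-preserving bijection modulo null sets, with*
$$\operatorname{Gap}(0,G,Q)\le\varepsilon,\qquad W(G,Q)\gtrsim\Big(\frac{\varepsilon}{\log^\beta(1/\varepsilon)}\Big)^{1/\gamma}.$$
*The same two bounds also hold for a pair of finitely valued maps that satisfies Assumption 1 of [6], with a constant depending on $\varepsilon$.*

For atomless distributions, (4) turns part (a) into a statement about the maps: every $\varepsilon$-equilibrium is within $O(\varepsilon^{1/\gamma})$ in $L^1$ of a mutually inverse, measure-preserving pair.

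*Proof.* **Step 1: The upper bound.** Suppose first that $\gamma=1$. Then $\kappa_v(1)=p$ for some $v$. An integral maximum flow gives $p$ paths from the inputs to $v$ that are disjoint except at $v$. Copy the coordinates along these paths, apply any 1-Lipschitz function at $v$, and copy the result to the output. Thus $\mathcal F$ contains every 1-Lipschitz function, and the claim follows from duality.

Now let $\gamma>1$ and $\sigma=P-P'$. Let $f$ be 1-Lipschitz with $f(0)=0$. Its interpolant $f_\ell=\sum_jf(2^{-\ell}j)b_j$ satisfies $\|f-f_\ell\|_\infty\le2^{-\ell}$. With $f_{-1}=0$, the difference $f_\ell-f_{\ell-1}$ is a combination of level-$\ell$ hats with coefficients $O(2^{-\ell})$. For every integer $R\ge0$, Lemma 4 gives
$$\int f\,d\sigma\lesssim2^{-R}+\sum_{\ell=0}^R2^{\ell(\gamma-1)}\|\sigma\|_{\mathcal A}\lesssim2^{-R}+2^{R(\gamma-1)}\|\sigma\|_{\mathcal A}.$$
Since $\|\sigma\|_{\mathcal A}\le1$, we may take $2^{-R}$ comparable to $\|\sigma\|_{\mathcal A}^{1/\gamma}$, or let $R\to\infty$ if the norm vanishes. Together with Lemma 1, this proves (a).

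**Step 2: A checkerboard of small norm.** Apply Lemma 5 with $e=p$, $\Phi$ the identity, $\varpi=1$ and $R=\infty$.

If $S$ is a cut for $v$, the argument of $v$ is a 1-Lipschitz function of the values on $S$. To see this, consider the vertices with a path to $v$ that avoids $S$. None is an input, and each has all its in-neighbours among these vertices or in $S$. The assertion follows by induction in topological order.

On $\Gamma_y$, the values of an input can be covered by $O(2^{\min(r,\ell)})$ intervals of length $2^{-r}$. The values of a gate can be covered by $O(2^r)$ such intervals. Minimizing over cuts, we may take
$$n_v(r)=2^{r\kappa_v(1)}\quad(r\le\ell),\qquad n_v(r)=2^{\ell\kappa_v(r/\ell)}\quad(r\ge\ell).$$
The terms of (8) with $r\le\ell$ increase geometrically. The right side of (8) is therefore
$$\lesssim\sum_v\sum_{r\ge\ell}2^{-\ell\gamma_v(r/\ell)} .$$

Let $E_v$ be the interval on which $\gamma_v$ attains its minimum $\gamma_v^*$. By convexity, and because the slopes lie in $\frac12\mathbb Z$,
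$$\gamma_v(t)\ge\gamma_v^*+\tfrac12\operatorname{dist}(t,E_v).$$
The sum for $v$ is thus $O\big(\delta^{\gamma_v^*}(1+\ell|E_v|)\big)$, where $|E_v|$ denotes length. When $\gamma_v^*>\gamma$, this is $O(\delta^\gamma)$. Hence some choice of signs satisfies
$$\sup_{f\in\mathcal F}\int f\chi_\xi\,du\lesssim\delta^\gamma\ell^\beta . \tag{9}$$

**Step 3: Realizing it by maps.** The densities $1\pm\chi_\xi$ define couplings $\pi_\pm$ of the uniform measures, since $u_1$ is a data coordinate and $u_p$ is a latent coordinate. Testing against $\omega\chi_\xi$ gives $W_1(\pi_+,\pi_-)\gtrsim\delta$.

Partition $\mathcal X$ and $\mathcal Z$ into dyadic cubes of side $\eta\le\delta^{\gamma+1}$. Take $Q$ from the exact pair that Lemma 2 provides for $\pi_+$, and $G$ from the exact pair for $\pi_-$. Replacing $\pi_+$ by $P_{QX}$, or $\pi_-$ by $P_{GZ}$, changes the integral of a 1-Lipschitz function by at most $\eta$. For small $\delta$, inequality (9) and Lemma 1 give
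$$W(G,Q)\gtrsim\delta,\qquad \operatorname{Gap}(0,G,Q)\lesssim\delta^\gamma\ell^\beta .$$
Choose the least $\ell$ for which the last bound is at most $\varepsilon$. This proves the first claim of (b).

Finally, round the values of $G$ and $Q$ to the centres of their $\eta$-cubes. Both estimates persist. A common point of the two joint supports would now be the centre of a product cube on which $\chi_\xi$ equals both $1$ and $-1$. The supports are therefore disjoint compact sets. Since $f_{QX}$ and $f_{GZ}$ are constant on each, they are Lipschitz on the union. ∎

The network (1) is the *two-tower architecture*. It has $n$ gates reading $x$, $m$ gates reading $z$, and a head reading these $n+m$ gates.

**Corollary 1.** *For the two-tower architecture with $n,m\ge2$, the exponent $\gamma$ is given by (2), and $\beta=0$ if $n,m\ge3$. For $n=m=1$ and $\max(d,k)\ge2$, we have $\gamma=1+\min(d,k)/2$.*

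*Proof.* A gate of $\phi$ has $\kappa_v=d$, so $\gamma_v(t)=t+k/2$. A gate of $\psi$ has $\gamma_v(t)=t+d/2$. In each tower, a cut for the head must contain all the inputs or all the gates. Hence
$$\gamma_h(t)=t+\tfrac12(d-nt)_++\tfrac12(k-mt)_+ .$$
For $n,m\ge2$, this is nonincreasing up to $t=\max(1,d/n,k/m)$ and equals $t$ from there on. The decrease is strict if $n,m\ge3$. For $n=m=1$, the minimum is $(d+k)/2\ge1+\min(d,k)/2$. ∎

**Remark (data on a manifold).** Suppose $P_X$ is supported on a bi-Lipschitz image $\mathcal M\subset\mathcal X$ of $[0,1]^{d_0}$. For two towers, $d$ may then be replaced by $d_0$, with constants depending also on the chart.

Indeed, $\operatorname{dist}(x,\mathcal M)$ belongs to $\mathcal F$, so $\mathbb E\operatorname{dist}(G(z),\mathcal M)\le\|\sigma\|_{\mathcal A}$ for $\sigma=P_{GZ}-P_{QX}$. Moving $G(z)$ measurably to a nearest point of $\mathcal M$ changes both $W$ and $\|\sigma\|_{\mathcal A}$ by $O(\|\sigma\|_{\mathcal A})$. Lipschitz towers on $\mathcal M$ extend to $\mathcal X$, so Theorem 1(a) applies in the chart. Pushing the examples of part (b) forward by the chart shows that this exponent is again optimal.

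## 5 Lipschitz Generators

For two towers, regularity of either map restores a linear bound. A narrow loss network then affects the constant instead of the exponent.

**Theorem 2.** *Consider the two-tower architecture and let $K\ge2$. All implied constants are independent of $K$.*

*(a) If $G$ or $Q$ is $K$-Lipschitz, then $W(G,Q)\lesssim K\operatorname{Gap}(L,G,Q)$ for every $L\in\Lambda\mathcal F$.*

*(b) Let $d=k\ge6$ and $n+m<k$, and let $P_Z$ be uniform. There are mutually inverse $K$-Lipschitz homeomorphisms $G,Q$, and data distributions making $W(G,Q)$ positive and arbitrarily small, such that $f_{QX}$ and $f_{GZ}$ are 1-Lipschitz and*
$$W(G,Q)\gtrsim K\operatorname{Gap}(0,G,Q).$$

In contrast, when $n\ge d$ and $m\ge k$, Theorem 1 gives a linear bound with no factor $K$.

*Proof.* Write $\sigma=P_{GZ}-P_{QX}$.

**Step 1: The upper bound.** By symmetry, assume that $G$ is $K$-Lipschitz. The function $|x_i-G_i(z)|/(2K)$ belongs to $\mathcal F$ and vanishes on generated pairs. Summing over $i$ gives
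$$\mathbb E\|x-G(Q(x))\|_1\le2dK\|\sigma\|_{\mathcal A}.$$
For a 1-Lipschitz $f$, put $\tilde f(x,z)=f(G(z),z)$. Then $\tilde f/K\in\mathcal F$ and $|f-\tilde f|\le\|x-G(z)\|_1$. Hence $\int f\,d\sigma\le(2d+1)K\|\sigma\|_{\mathcal A}$, and Lemma 1 gives (a).

**Step 2: The example.** Write $k=k_1+k_2$ with $k_1,k_2\ge3$. Let $g$ be the piecewise linear homeomorphism of $[0,1]$ through $(0,0)$, $(1/(2K),1/2)$ and $(1,1)$. Both $g$ and $g^{-1}$ are $K$-Lipschitz. Let $G$ apply $g$ to the first $k_1$ coordinates and $g^{-1}$ to the others. Put $Q=G^{-1}$.

For $(a,b)\in[0,1]^{k_1}\times[0,1]^{k_2}$, define $\Phi(a,b)=(x,z)$ by
$$x=\Big(\frac a2,\frac b{2K}\Big),\qquad z=\Big(\frac a{2K},\frac b2\Big).$$
This parametrizes a piece of the graph of $G$ of $P_{GZ}$-mass $V=2^{-k}K^{-k_1}$.

Take a dyadic $\delta=2^{-\ell}\le K^{-(k+1)}$ and a checkerboard in dimension $e=k$, with signs to be chosen. Extend $\omega\chi_\xi$ by zero outside the unit cube, and set
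$$w(x,z)=\tfrac12(\omega\chi_\xi)(2x_1,\dots,2x_{k_1},2z_{k_1+1},\dots,2z_k).$$
This function is 1-Lipschitz and bounded by $\delta$ in absolute value. On the graph of $G$ it vanishes outside the parametrized piece, and $w\circ\Phi=\omega\chi_\xi/2$. In particular, $\int w\,dP_{GZ}=0$.

Let $P_X$ be the data marginal of $(1+w)P_{GZ}$. Since $Q=G^{-1}$, we have $P_{QX}=(1+w)P_{GZ}$. Therefore
$$f_{QX}=\frac{1+w}{2+w},\qquad f_{GZ}=\frac1{2+w}$$
are 1-Lipschitz. Testing against $w$ gives $W\gtrsim V\delta^2$. Also $W\to0$ as $\delta\to0$.

**Step 3: Bounding the gap.** With $\varpi=\omega/\delta$,
$$\|\sigma\|_{\mathcal A}=\frac{V\delta}2\sup_{f\in\mathcal F}\int(f\circ\Phi)\,\varpi\chi_\xi\,du .$$
Apply Lemma 5 with $R=\ell+\lceil\log_2K\rceil$, so that $2^{-R}\le\delta/K$.

For the head we may take $n_v(r)=2^{r(n+m)}$. Its contribution to (8) is at most a constant times
$$\delta^{1+k/2}(K/\delta)^{(n+m)/2}\le\delta^{3/2}K^{(k-1)/2}\le\delta/K .$$

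A gate of $\phi$ receives $(a/2,b/(2K))$, so we may take
$$n_v(r)=2^{k_1\min(r,\ell)}\max(1,2^r/K)^{k_2}.$$
Its terms in (8) increase geometrically for $r\le\ell$. For $r\ge\ell$ they equal $2^{-r}(2^r\delta/K)^{k_2/2}$, and they still increase geometrically because $k_2\ge3$. Their sum is therefore comparable to the term $r=R$, which is $O(\delta/K)$. The gates of $\psi$ are treated in the same way, using $k_1\ge3$.

For the signs given by Lemma 5, we obtain $\|\sigma\|_{\mathcal A}\lesssim V\delta^2/K\lesssim W/K$. Lemma 1 completes the proof. ∎

## 6 Conclusion

For distributions on cubes and a fixed network of arbitrary Lipschitz gates, the consistency theorem of LSAL extends to approximate fixed points with exponent $1/\gamma$, and with no larger exponent. For the two-tower loss with $n,m\ge2$, the number $\gamma$ is a capped compression ratio. The lower bounds also apply to every smaller loss class containing zero, including finite networks with the same wiring and Lipschitz bound. The upper bounds use the full class of gates.

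We have not determined the exact power of the logarithm when $\beta=1$, nor optimized the dependence of the constants on the architecture.
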